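# Defibrillation of large tissues by weak bath currents in the tridomain model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tridomain equations with FitzHugh–Nagumo kinetics in a periodic or insulated square or cube of side $L$. The conductivities are smooth, vary on the scale $L$, and extend smoothly by periodicity or reflection. The control is a current injected into the bath by a regular array of $N^d$ electrodes spread over the tissue. Suppose that the intracellular conductivity tensor is nowhere proportional to the sum of the extracellular and bath tensors. We prove that, when $m=\min\{L,N,T\}$ is large, a single open-loop current of peak density $O(1/\log m)$ and duration less than $T$ returns to rest all initial states obeying a prescribed local $L^2$ bound. Hence no positive bound on the current density prevents defibrillation if the tissue, the array and the time horizon are large enough. For bistable kinetics the order $1/\log m$ is optimal, and if the tensors are also constant, the anisotropy condition is necessary. The current creates two hyperpolarized sets of Sierpiński carpet type and slides one across the other.

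*Keywords:* Constrained control; Defibrillation threshold; Tridomain model; Singular integrals; Cardiac electrophysiology

## 1. Introduction

### 1.1. Scope

The tridomain model couples the bidomain equations of cardiac tissue to a third conductor, the bath, through a depth resistance. It has been used to explain how fields applied in a bathing solution stop excitation waves [3,11]. Ainseba, Bendahmane and Ruiz-Baier [1] took the bath current as a control, with low-voltage defibrillation in mind. They proved that an optimal current exists and computed examples in which it damps the excitation. Their work leaves open how strong the current must be. They also point out that the importance of the superimposed bath is not well established.

This paper addresses both questions. Since a membrane ignores weak stimuli, one expects a positive current density below which a stable abnormal state cannot be removed, however long one stimulates and however large the tissue is. We show that this expectation is false.

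We work with FitzHugh–Nagumo kinetics in a box of side $L$, with slowly varying conductivities compatible with the boundary conditions, and with an array of $N^d$ bath electrodes. Under a condition of unequal anisotropy that involves the bath, and for large $L,N,T$, a current of peak density

$$\frac{C}{\log\min\{L,N,T\}}$$

brings all states in a given locally bounded set close to rest by time $T$, after which they decay exponentially (Theorem 3.1). No measurement of the state is needed. For bistable kinetics we prove a matching lower bound. For such kinetics and constant tensors, the threshold stays bounded away from zero when the anisotropy condition fails (Theorem 3.2). The small quantity is the current density. We make no such claim for the potentials or the energy.

The bath current acts on the membrane through a singular integral operator, which is not bounded on $L^\infty$ uniformly in $L$. The classical examples of such unboundedness concentrate at points, and an excitation wave can go around a point. We construct a bounded current whose effect is bounded below everywhere and is large on a set that cuts the tissue into pieces. After division by a large number, this gives a mesh of hyperpolarized barriers and only negligible depolarization. No continuous path can avoid both a fixed and a moving copy of the mesh. We then show that any surviving activity would produce such a path.

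We now describe related work. Well-posedness for the bidomain equations is treated in [5,7]. Optimal control of these equations is analyzed in [12] and used numerically to terminate reentry in [14]. Controllability, local stabilization and output tracking for monodomain models and their approximations are studied in [4,8,6]. Global approximate controllability of parabolic equations by finitely many inputs is obtained in [15], using large controls. We know of no earlier global defibrillation theorem under an arbitrarily small bound on the control.

Several of our ingredients have precedents. Polarization away from an electrode under unequal anisotropy was described by Sepulveda, Roth and Wikswo [16]. Sridhar and Sinha [17] removed spiral turbulence numerically by a stimulus travelling over an array, with an amplitude above the excitation threshold. The closest rigorous sweeping result is that of Almeida, Léculier and Vauchelet [2], for a scalar bistable equation on the line. It rests on a comparison principle, which is not available here. The failure of $L^\infty$ estimates between non-proportional operators goes back to de Leeuw and Mirkil [9]; see also [10]. Weighted and uniformly local energy estimates are a standard tool on large domains [13].

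The model is specified next. Section 2 contains estimates that are uniform in $L$, and Section 3 states the main results. The spatial pattern of the current is built in Section 4. Sections 5 and 6 prove the upper and lower bounds, and Section 7 discusses what remains open.

### 1.2. The tridomain model with an electrode array

Let $d\in\{2,3\}$, $L\ge1$ and $\Omega=(0,L)^d$. Let $u_i,u_e,u_s$ be the intracellular, extracellular and bath potentials, $v=u_i-u_e$ the transmembrane potential, and $w$ the recovery variable. After normalizing the capacitance, the model of [1] with stimulation in the bath only is

$$
\begin{aligned}
&\partial_tv-\nabla\cdot(\mathbf M_i\nabla u_i)+f(v)+\kappa w=0,\\
&\partial_tv+\nabla\cdot(\mathbf M_e\nabla u_e)+f(v)+\kappa w=\gamma(u_e-u_s),\\
&-\nabla\cdot(\mathbf M_s\nabla u_s)=I_s+\gamma(u_e-u_s),\\
&\partial_tw=av-bw,
\end{aligned}\tag{1.1}
$$

where $f(v)=\kappa v(v-\theta)(v-1)$. The constants $\kappa,a,b,\gamma>0$ and $\theta\in(0,1)$ are arbitrary. We write $y=(v,w)$ and $y(0)=y_0$. The rest state is $y=0$.

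We impose either periodic conditions or the zero flux conditions $\mathbf M_j\nabla u_j\cdot\mathbf n=0$, $j=i,e,s$. Accordingly, let $\mathcal G$ be the group generated by the translations $Le_k$, or by the reflections in the faces of $\Omega$.

The conductivities are $\mathbf M_j(x)=\hat{\mathbf M}_j(x/L)$, where the $\hat{\mathbf M}_j$ are fixed symmetric positive definite matrix fields on $[0,1]^d$. We extend them to $\mathbb R^d$ by $\mathbf M_j(gx)=g'\mathbf M_j(x)g'^{T}$ for $g\in\mathcal G$, where $g'$ is the linear part of $g$. **We assume that these extensions are smooth.** In the insulated case this holds, for example, for smooth tensors that are constant and diagonal near $\partial\Omega$. Thus $|D^k\mathbf M_j|\le C_kL^{-k}$.

Our anisotropy condition is

$$\mathbf M_i(x)\text{ is not a scalar multiple of }\mathbf M_e(x)+\mathbf M_s(x)\text{ at any }x\in\overline\Omega.\tag{U}$$

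A current $I_s$ is *admissible* if it is bounded and $\int_\Omega I_s(x,t)\,dx=0$ for a.e. $t$. Fix an electrode profile $\chi\in C_c^\infty((-\frac12,\frac12)^d)$, even in each variable, with $\int\chi=1$. Its support may be as small as we like. Divide $\Omega$ into $N^d$ cubic cells $Q$ of side $\ell=L/N$, with centers $x_Q$. An *array current* is an admissible current of the form

$$I_s(x,t)=\sum_QI_Q(t)\,\chi\Big(\frac{x-x_Q}{\ell}\Big).\tag{1.2}$$

Since one excited spot can re-excite the tissue, we measure states in the norm

$$\|y\|_{\rm ul}=\sup_{z\in\Omega}\|y\|_{L^2(\Omega\cap B(z,1))}.$$

**Remark 1.1.** The tissue itself need not have unequal anisotropy ratios. If $\mathbf M_i$ and $\mathbf M_e$ are proportional and anisotropic at every point, then any isotropic bath gives (U).

## 2. Preliminaries and uniform estimates for the state equations

Constants $c,C>0$ may depend on $d$, $\hat{\mathbf M}_j$, $\chi$ and the parameters in (1.1), but never on $L,N,T$.

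We identify functions on $\Omega$ with their $\mathcal G$-invariant extensions, which live on the torus $\mathbb T=\mathbb R^d/2L\mathbb Z^d$. Averaging test functions over the group shows that weak solutions in $\Omega$ correspond to invariant weak solutions on $\mathbb T$. The estimates of this section do not require invariance. We write $|x-x'|$ for the distance on $\mathbb T$, $\|\cdot\|$ for the norm of $L^2(\mathbb T)$, and $\|\cdot\|_B$ for that of $L^2(B)$.

### 2.1. Elimination of the potentials

Put $A_j=-\nabla\cdot(\mathbf M_j\nabla)$ and $A=A_i+A_e$. For $Z=(Z_e,Z_s)$ let

$$\mathcal LZ=\big(AZ_e+\gamma(Z_e-Z_s),\ A_sZ_s-\gamma(Z_e-Z_s)\big).$$

This operator is elliptic, symmetric and nonnegative, and its kernel is spanned by $(1,1)$. Let $\mathcal L^{-1}$ be its inverse on the orthogonal complement of the kernel, extended by zero. Define

$$\mathcal TF=A_i(\mathcal L^{-1}F)_e,\qquad \mathcal BI=\mathcal T(0,I),\qquad \mathcal Av=A_i(v+V_e),$$

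where $V=-\mathcal L^{-1}(A_iv,0)=-\mathcal T^*v$. The elliptic part of (1.1) reads $\mathcal L(u_e,u_s)=(-A_iv,I_s)$. Hence (1.1) is equivalent to

$$\partial_tv+\mathcal Av+f(v)+\kappa w=-h,\qquad\partial_tw=av-bw,\tag{2.1}$$

with $h=\mathcal BI_s$. We call $h$ the *drive*. A positive drive hyperpolarizes the membrane.

The operator $\mathcal A$ is symmetric, and its quadratic form is comparable to $\|\nabla v\|^2$ (take $\psi=1$ in (2.8) below). The standard Galerkin argument [5,7] therefore applies. For any $y_0\in L^2$ and any locally square integrable $h$, it gives a global solution of (2.1) with $y\in C_tL^2$ and $v\in L^2_tH^1\cap L^4_tL^4$ on bounded time intervals. Uniqueness follows from Lemma 2.4(i).

Applying $\mathcal L$ to $(u,\,u+\gamma^{-1}Au)$ shows that, for every smooth $u$,

$$I=(A+A_s)u+\gamma^{-1}A_sAu\quad\Longrightarrow\quad\int_{\mathbb T}I=0,\quad\mathcal BI=A_iu.\tag{2.2}$$

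**Lemma 2.1.** *We have $\|\mathcal TF\|\le C\|F\|$. Off the diagonal, the kernel $K$ of $\mathcal T$ satisfies*

$$|K(x,x')|\le C|x-x'|^{-d},\qquad|\nabla_xK|+|\nabla_{x'}K|\le C|x-x'|^{-d-1}.\tag{2.3}$$

**Proof.** *Global estimate.* Let $Z=\mathcal L^{-1}F$. Poincaré's inequality gives $\|Z\|^2\le CL^2\langle\mathcal LZ,Z\rangle$, so $\|DZ\|\le CL\|F\|$. Now test the equation with $-\Delta Z$. The coupling contributes $\gamma\|\nabla(Z_e-Z_s)\|^2\ge0$, and the derivatives of the coefficients contribute at most $CL^{-1}\|DZ\|\|D^2Z\|$. Therefore

$$\|D^2Z\|+L^{-1}\|DZ\|\le C\|F\|,\tag{2.4}$$

which proves the $L^2$ bound.

*Interior estimates.* Let $Z$ be smooth in $B=B(x,2r)$, where $r\le L/2$. Apply $\partial^\beta$ with $|\beta|=k$ to $\mathcal LZ$, and test with $\zeta^2\partial^\beta Z$ for a cutoff $\zeta$. The coupling term is again nonnegative. For concentric balls $B'\subset B''\subset B$ whose radii differ by a fixed fraction of $r$, we get

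$$\|D^{k+1}Z\|_{B'}\le C\Big(r^{-1}\|D^kZ\|_{B''}+\sum_{j=1}^kL^{j-k-1}\|D^jZ\|_{B''}+r\|D^k\mathcal LZ\|_{B''}\Big).$$

Iterate this, starting from $k=0$ or from $k=2$, and use the scaled embedding $H^2\subset L^\infty$. For $k=0,1$ the results are

$$r^{d/2+k}|D^kZ(x)|\le C\|Z\|_B\qquad\text{if }\mathcal LZ=0\text{ in }B,\tag{2.5}$$

$$r^{d/2+k}|D^kA_iZ_e(x)|\le C\Big(\|D^2Z\|_B+L^{-1}\|DZ\|_B+\sum_{j=2}^4r^j\|D^j\mathcal LZ\|_B\Big).\tag{2.6}$$

*The kernel.* By ellipticity, $K$ is smooth off the diagonal. Put $r=|x-x'|/4\le L/2$. If $F$ is supported in $B(x',2r)$, then $\mathcal L\mathcal L^{-1}F$ is constant in $B(x,2r)$. So (2.4), (2.6) and duality give

$$\|D_x^kK(x,\cdot)\|_{B(x',2r)}\le Cr^{-d/2-k},\qquad k=0,1.$$

Since $\mathcal T\mathcal L\Phi=A_i\Phi_e$ for every smooth $\Phi$, the function $D^k_xK(x,\cdot)$ is annihilated by $\mathcal L$ away from $x$. Applying (2.5) to it at $x'$ proves (2.3). □

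**Lemma 2.2.**

(i) *For $2\le p<\infty$, $\ \big(|\mathbb T|^{-1}\int_{\mathbb T}|\mathcal BI|^p\big)^{1/p}\le Cp\|I\|_\infty$.*

(ii) *If $I$ is smooth and $\ell^k|D^kI|\le1$ for $0\le k\le4$, then $\|\mathcal BI\|_\infty\le C\log(2N)$. If in addition $I$ has mean zero on every cell, then $\|\mathcal BI\|_\infty\le C$.*

**Proof.** (i) Given a cube, split $I$ into its part in a fixed dilate of the cube and the remainder. The $L^2$ bound for the first part and (2.3) for the second give $\|\mathcal BI\|_{BMO}\le C\|I\|_\infty$. The John–Nirenberg inequality bounds the $L^p$ mean oscillation over a cube by $Cp$ times the $BMO$ norm [18, Ch. IV]. Since $\mathcal BI$ has mean zero, (i) follows.

(ii) Fix $x$, and let $\zeta$ be a cutoff equal to one on $B(x,\ell/4)$ and supported in $B(x,\ell/2)$. By (2.4) and (2.6) with $r=\ell/2$, we have $|\mathcal B(\zeta I)(x)|\le C$. The remainder is at most

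$$C\int_{|x'-x|>\ell/4}|x'-x|^{-d}\,dx'\le C\log(2N).$$

In this integral, the cells within distance $\ell$ of $x$ contribute $O(1)$. If $I$ has mean zero on each of the other cells, we may subtract $K(x,x_Q)$ from the kernel there. Those cells then contribute at most $C\ell\int_{|x'-x|>\ell}|x'-x|^{-d-1}dx'\le C$. □

### 2.2. Weighted energy estimates

For $z\in\mathbb T$ and $R_0\ge1$, let $\psi_z(x)=(1+|x-z|/R_0)^{-(d+1)/2}$.

**Lemma 2.3.** *With constants independent of $z$ and $R_0$, every $v\in H^1(\mathbb T)$ satisfies*

$$\langle\mathcal Av,\psi_z^2v\rangle\ge c\|\psi_z\nabla v\|^2-CR_0^{-2}\|\psi_zv\|^2.$$

**Proof.** Write $\psi=\psi_z$ and $V=-\mathcal T^*v$. We first show that

$$\min_{\mathbf c\in\mathbb R^2}\|\psi(V-\mathbf c)\|\le C\|\psi v\|.\tag{2.7}$$

Let $D_0=B(z,R_0)$, and $D_k=B(z,2^kR_0)\setminus B(z,2^{k-1}R_0)$ for $k\ge1$. Put $v_k=v1_{D_k}$ and $V^k=-\mathcal T^*v_k$. Let $\mathbf c^0=0$, and $\mathbf c^k=V^k(z)$ for $k\ge1$. Lemma 2.1 gives $|\mathbf c^k|\le C(2^kR_0)^{-d/2}\|v_k\|$ and

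$$\|V^k-\mathbf c^k\|_{D_j}\le\begin{cases}C2^{(j-k)(d/2+1)}\|v_k\|,&j\le k-2,\\ C2^{(j-k)d/2}\|v_k\|,&j\ge k-1.\end{cases}$$

On $D_j$ the weight $\psi$ is comparable to $2^{-j(d+1)/2}$. Hence $\|\psi(V^k-\mathbf c^k)\|_{D_j}\le C2^{-|j-k|/2}\|\psi v_k\|$, and Young's inequality for sequences proves (2.7).

Let $W_e,W_s$ be $V_e,V_s$ minus their respective means with respect to $\psi^2dx$, and put $W_i=v+W_e$. By (2.7), $\|\psi W_j\|\le C\|\psi v\|$ for $j=i,e,s$. The equations for $V$ say that

$$\mathcal Av=A_iW_i=-A_eW_e-\gamma(V_e-V_s),\qquad A_sW_s=\gamma(V_e-V_s).$$

Since $v=W_i-W_e$, and $W_e-W_s$ has weighted mean zero, it follows that

$$\langle\mathcal Av,\psi^2v\rangle=\sum_{j=i,e,s}\int\mathbf M_j\nabla W_j\cdot\nabla(\psi^2W_j)+\gamma\|\psi(W_e-W_s)\|^2.\tag{2.8}$$

Now use $|\nabla\psi|\le2\psi/R_0$, Young's inequality and $\nabla v=\nabla W_i-\nabla W_e$. □

Fix $\nu>0$ with $\nu\le b$ and $4\nu\le\kappa\theta$. In Section 6 we also require $4\nu\le f'(v^\sharp)$, for the number $v^\sharp$ introduced in Section 3. Then fix $R_0$ so that the constant $CR_0^{-2}$ in Lemma 2.3 is at most $\nu$. Set

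$$\|v\|_z=\|\psi_zv\|,\qquad\|y\|_z^2=\|v\|_z^2+\frac\kappa a\|w\|_z^2,\qquad\|\cdot\|_*=\sup_z\|\cdot\|_z.$$

Since $\int\psi_z^2\le C$, the norm $\|\cdot\|_*$ is equivalent, uniformly in $L$, to the supremum of the $L^2$ norms over unit balls. For invariant functions it is thus equivalent to $\|\cdot\|_{\rm ul}$. It also follows that there is $C_*\ge1$ such that, for every ball $B$,

$$\|1_By\|_*\le C_*\sup_{z\in B}\|y\|_z.\tag{2.9}$$

A *stable state* is a constant $\bar y=(\bar v,a\bar v/b)$ with $f'(\bar v)\ge4\nu$. It solves (2.1) with the constant drive $\bar h=-f(\bar v)-\kappa a\bar v/b$. Every $\bar v\le0$ gives a stable state.

**Lemma 2.4.** *Let $y,\tilde y$ solve (2.1) with drives $h,\tilde h$, and let $\bar y$ be a stable state.*

(i) *We have*
$$\|(y-\tilde y)(t)\|_z^2\le e^{Ct}\Big(\|(y-\tilde y)(0)\|_z^2+\int_0^t\|h-\tilde h\|_z^2\,ds\Big).$$

(ii) *If $\bar v\le-1$, then*
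$$\|y(t)-\bar y\|_z^2\le e^{-2\nu t}\|y(0)-\bar y\|_z^2+C\int_0^te^{-2\nu(t-s)}\|h-\bar h\|_z^2\,ds.$$

(iii) *There is $\varepsilon_0>0$, independent of $\bar y$ and $L$, such that if $h=\bar h$ and $\|y(0)-\bar y\|_*\le\varepsilon_0$, then*
$$\|y(t)-\bar y\|_*\le e^{-\nu t}\|y(0)-\bar y\|_*.$$

**Proof.** Put $(e,\omega)=y-\tilde y$. Test the difference of the equations with $\psi_z^2e$ and $(\kappa/a)\psi_z^2\omega$. The cross terms cancel, and Lemma 2.3 gives

$$\frac12\frac d{dt}\|y-\tilde y\|_z^2+c\|\nabla e\|_z^2+\frac{\kappa b}a\|\omega\|_z^2+\int\psi_z^2(\Sigma-\nu)e^2\le\|h-\tilde h\|_z\|e\|_z,\tag{2.10}$$

where $\Sigma=(f(v)-f(\tilde v))/e$. With $\xi=\tilde v-(1+\theta)/3$ and $p_0=(1-\theta+\theta^2)/3\le1/3$, we have

$$\Sigma=\kappa(3\xi^2+3\xi e+e^2-p_0)\ge\kappa\big(\tfrac34\xi^2-\tfrac13\big).$$

In particular $\Sigma\ge-\kappa$, which gives (i). Now take $\tilde y=\bar y$. If $\bar v\le-1$, then $|\xi|\ge4/3$ and $\Sigma\ge\kappa\ge4\nu$, which gives (ii).

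For a general stable state, $f'(\bar v)=\kappa(3\xi^2-p_0)\ge4\nu$, so $\xi^2\le Cf'(\bar v)$. Young's inequality yields $\Sigma\ge\frac34f'(\bar v)-Ce^2$. Together with $\Sigma\ge-\kappa$, this gives $\Sigma\ge3\nu-C|e|$.

On a unit ball $B$ we have $\int_B|e|^3\le\|e\|_B\|e\|_{L^4(B)}^2\le C\|e\|_B\|e\|^2_{H^1(B)}$. Summing over a covering gives

$$\int\psi_z^2|e|^3\le C\|e\|_*\big(\|e\|_z^2+\|\nabla e\|_z^2\big).$$

For small $\varepsilon_0$, (2.10) therefore implies $\frac d{dt}\|y-\bar y\|_z^2\le-2\nu\|y-\bar y\|_z^2$ for all $z$, as long as $\|y-\bar y\|_*\le2\varepsilon_0$. A continuity argument proves (iii). □

The next lemma takes the place of a comparison principle. It says that strong hyperpolarization erases the local state, and that a departure from a stable state must be inherited from a nearby point.

**Lemma 2.5.** *Let $R_1>0$ and $0<\varepsilon\le\varepsilon_0/(2C_*)$. There are $\tau,\rho\ge1$ and $\eta>0$, independent of $L$, with the following property. Let $\bar y$ be a stable state, $z\in\mathbb T$, and $y$ a solution of (2.1) such that*

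$$\|y(0)-\bar y\|_{z'}\le R_1(1+|z'-z|)^{1/4}\ \text{ for all }z',\qquad\int_0^\tau\|h-\bar h\|_z^2\,dt\le\eta^2.\tag{2.11}$$

*Then $\|y(\tau)-\bar y\|_z\le\varepsilon$ in each of the following cases:*

(a) *$\bar v\le-1$;*

(b) *$\|y(0)-\bar y\|_{z'}\le2\varepsilon$ for all $z'\in B(z,\rho)$.*

*In case (b) we also have $\|y(t)-\bar y\|_z\le3C_*\varepsilon$ for $0\le t\le\tau$.*

**Proof.** Choose $\tau$ so that $e^{-\nu\tau}\max\{R_1,\varepsilon_0\}\le\varepsilon/2$. Let $\tilde y$ solve (2.1) with drive $\bar h$. In case (a) take $\tilde y(0)=y(0)$, and in case (b) take $\tilde y(0)=\bar y+1_{B(z,\rho)}(y(0)-\bar y)$.

In case (a), Lemma 2.4(ii) gives $\|\tilde y(\tau)-\bar y\|_z\le\varepsilon/2$. In case (b), (2.9) and Lemma 2.4(iii) give $\|\tilde y(t)-\bar y\|_*\le2C_*\varepsilon e^{-\nu t}$, and hence the same bound at time $\tau$.

Covering $\mathbb T\setminus B(z,\rho)$ by unit balls and using (2.11), we find $\|(y-\tilde y)(0)\|_z^2\le CR_1^2\rho^{-1/2}$. By Lemma 2.4(i),

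$$\sup_{0\le t\le\tau}\|(y-\tilde y)(t)\|_z^2\le e^{C\tau}\big(CR_1^2\rho^{-1/2}+\eta^2\big).$$

Choose $\rho$ and $\eta$ so that the right side is at most $\varepsilon^2/4$. □

## 3. The constrained control problem

Our main result holds for all values of the kinetic parameters allowed in Section 1.2.

**Theorem 3.1** *(Defibrillation by weak currents). In the setting of Section 1.2, assume (U) and let $R>0$. There is a constant $C_R$ such that, whenever $m=\min\{L,N,T\}\ge C_R$, there exists an array current with*

$$\|I_s\|_\infty\le\frac{C_R}{\log m},\qquad I_s=0\ \text{ for }t\ge T/2,$$

*for which every solution of (1.1) with $\|y_0\|_{\rm ul}\le R$ satisfies*

$$\|y(t)\|_{\rm ul}\le C_R\,e^{-\nu(t-T/2)_+}\qquad\text{for all }t\ge0.$$

The state thus stays bounded during the stimulation, uniformly as the current tends to zero.

A lower bound requires an abnormal state that persists without stimulation. We call the kinetics *bistable* if there is $v^\sharp>0$ with

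$$f(v^\sharp)+\kappa av^\sharp/b=0,\qquad f'(v^\sharp)>0.$$

This holds whenever $a/b$ is small enough. We write $y^\sharp=(v^\sharp,av^\sharp/b)$.

**Theorem 3.2** *(Sharpness). In the setting of Section 1.2, assume bistable kinetics, $y_0=y^\sharp$ and $L,N,T\ge3$. There are $c_1,c_2>0$ such that $\|v(t)\|_{\rm ul}\ge c_2$ for all $t\in[0,T]$ in each of the following cases:*

(a) *$I_s$ is an array current and $\|I_s\|_\infty\le c_1/\log\min\{L,N,T\}$;*

(b) *$I_s$ is admissible and $\|I_s\|_\infty\le c_1/\log\min\{L,T\}$;*

(c) *the tensors are constant, (U) fails, $I_s$ is admissible and $\|I_s\|_\infty\le c_1$.*

*In case (c), and in cases (a) and (b) if the bound holds with $T$ omitted from the minimum, we have $\|v(t)\|_{L^2(B)}\ge c_2$ on every unit ball $B\subset\Omega$.*

To combine the two theorems, fix $R\ge\|y^\sharp\|_{\rm ul}$. Let $\Theta(L,N,T)$ be the infimum of $\|I_s\|_\infty$ over the array currents that achieve $\|y(T)\|_{\rm ul}\le c_2/2$ for all data with $\|y_0\|_{\rm ul}\le R$. For bistable kinetics under (U), and for large $\min\{L,N,T\}$, we obtain

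$$\frac{c_1}{\log\min\{L,N,T\}}\le\Theta(L,N,T)\le\frac{C_R}{\log\min\{L,N,T\}}.\tag{3.1}$$

The theorems also locate a transition in the optimal control problem of [1] under a pointwise constraint. For $\alpha>0$ and an observation region $\Omega_o\subset\Omega$, let

$$J_T(\delta)=\inf\ \frac12\int_0^T\Big(\int_{\Omega_o}v^2\,dx+\alpha\int_\Omega I_s^2\,dx\Big)dt,$$

where the infimum is over array currents with $|I_s|\le\delta$.

**Corollary 3.3.** *Let $0<\delta\le1$ and $L,N\ge3$.*

(i) *Under (U) there is $C$ such that, if $\delta\log\min\{L,N\}\ge C$, then $\sup_TJ_T(\delta)<\infty$ for every $y_0\in L^2(\Omega)^2$.*

(ii) *Suppose that the kinetics are bistable, $y_0=y^\sharp$, and $\Omega_o$ contains a unit ball. If $\delta\log\min\{L,N\}\le c_1$, then $J_T(\delta)\ge c_2^2T/2$ for all $T\ge3$.*

**Proof.** Lemma 2.4(ii), with $\bar v=-1$ and $h=0$, shows that every unstimulated solution enters a ball $\{\|y\|_{\rm ul}\le R\}$ whose radius depends on neither $y_0$ nor $L$. Wait until this happens, and then apply Theorem 3.1 with horizon $\min\{L,N\}$. The resulting cost on $(0,\infty)$ is finite, which proves (i). Part (ii) follows from the last assertion of Theorem 3.2. □

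## 4. Construction of the bath current

By (2.2), we want a function $u$ for which $(A+A_s)u$ is bounded, while $A_iu$ is bounded below and is large on a separating set. We begin with a single scale in the plane. For $G\subset\mathbb R^2$, let $G^\sigma$ denote its closed $\sigma$-neighborhood.

**Lemma 4.1.** *There are a closed $\mathbb Z^2$-periodic set $G\ni0$, a smooth $\mathbb Z^2$-periodic function $U$, and $\sigma\in(0,1]$ such that every component of $\mathbb R^2\setminus G$ has diameter at most $3$, and*

$$\Delta U=0,\qquad\partial_1^2U\ge1\qquad\text{on }G^\sigma.$$

The straight square grid would not work, because $\partial_1^2U$ has mean zero on horizontal lines.

**Proof.** *The network.* Let $\Gamma$ be the polygonal line

$$(0,0)\to(\tfrac12,\tfrac14)\to(\tfrac12,-\tfrac14)\to(1,0),$$

and let $\Gamma'$ be its rotation by $\pi/2$ about the origin. Let $G$ be the union of the integer translates of $\Gamma$ and $\Gamma'$. These arcs meet only at lattice points. They bound a tiling of the plane by deformed unit squares, each contained in a translate of $[-\frac14,\frac54]^2$. This gives the diameter bound.

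*An approximate solution.* Let $q(x)=(x_1^2-x_2^2)/2$. Remove from $G$ the integer translates of the two segments

$$E=\{\tfrac12\}\times(-\tfrac18,\tfrac18),\qquad E'=(-\tfrac18,\tfrac18)\times\{\tfrac12\}.$$

What remains is a disjoint union of compact trees, one through each $k\in\mathbb Z^2$. Near the tree through $k$, put $U_0(x)=q(x-k)$.

Choose a smooth function $\vartheta$ with $\vartheta(s)=0$ for $s\ge1/16$ and $\vartheta(s)=1$ for $s\le-1/16$. Put

$$U_0=q+\vartheta(x_2)(\tfrac12-x_1)\ \text{ near }E,\qquad U_0=q+\vartheta(-x_1)(x_2-\tfrac12)\ \text{ near }E',$$

and extend periodically. The definitions agree where they overlap, because

$$q(x-e_1)-q(x)=\tfrac12-x_1,\qquad q(x-e_2)-q(x)=x_2-\tfrac12.$$

In the pure second derivatives of $U_0$, the factor multiplying $\vartheta''$ vanishes on the segment concerned. Hence

$$\partial_1^2U_0=1,\qquad\partial_2^2U_0=-1\qquad\text{on all of }G.$$

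Multiplying by a periodic cutoff equal to one near $G$, we may take $U_0$ to be smooth and periodic on $\mathbb R^2$.

*Correction.* For small $s>0$, let $\zeta_s$ be a smooth periodic cutoff equal to one on $G^s$ and supported in $G^{2s}$, with $|\nabla\zeta_s|\le C/s$. Since $\Delta U_0$ vanishes on $G$, the function $g_s=\zeta_s\Delta U_0$ satisfies $|g_s|\le Cs$ and $|\nabla g_s|\le C$. Thus $\|g_s\|_{C^{1/2}}\le Cs^{1/2}$.

Fix a smooth periodic function $\varphi$ of mean one that vanishes near $G$. On $\mathbb R^2/\mathbb Z^2$, solve $\Delta U_1=g_s-(\int g_s)\varphi$. The Schauder estimate gives $|D^2U_1|\le Cs^{1/2}\le1/2$ for small $s$. The function $U=4(U_0-U_1)$ is then harmonic near $G$ and satisfies $\partial_1^2U\ge2$ on $G$. It remains to take $\sigma$ small. □

We now superpose $n$ scales. Put $\Lambda=8/\sigma$ and $\mathbf M=\mathbf M_i+\mathbf M_e+\mathbf M_s$. For $r\ge1$, let $r_k=r\Lambda^k$. From here on, constants are also independent of $n$, $r$ and $z$.

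**Lemma 4.2.** *Assume (U). There is $C_0\ge2$ such that, for all $z\in\overline\Omega$, $r\ge1$ and $n\ge1$, there exists $\phi_z\in C_c^\infty(\mathbb R^d)$, supported in $B(0,C_0r_n)$, with*

$$|\mathbf M(z):D^2\phi_z|\le C,\qquad-\mathbf M_i(z):D^2\phi_z\ge-C,\tag{4.1}$$

$$|D\phi_z|\le Cr_n,\qquad|D^2\phi_z|\le Cn,\qquad|D^k\phi_z|\le Cr^{2-k}\quad(3\le k\le8).\tag{4.2}$$

*Moreover, every continuous path that starts in $B(0,2r_n)$ and leaves $B(0,C_0r_n)$ contains a point at which $-\mathbf M_i(z):D^2\phi_z\ge n-C$.*

**Proof.** *A planar carpet.* A *hole of level $k$* is a set $r_k(F\setminus G^{\sigma/2})$, where $F$ is a component of $\mathbb R^2\setminus G$. Such holes have diameter at most $3r_k$, and two distinct ones are at distance at least $\sigma r_k$. Let $O_k$ be the union of all holes of levels $1,\dots,k$, and let

$$S=\mathbb R^2\setminus O_n=\bigcap_{k=1}^nr_kG^{\sigma/2}.$$

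We claim that every path in $O_k$ has diameter at most $4r_k$. This is vacuous for $O_0=\emptyset$. Suppose it holds for $k-1$, so that paths in $O_{k-1}$ have diameter at most $4r_{k-1}=\sigma r_k/2$.

A path in $O_k$ that meets no hole of level $k$ lies in $O_{k-1}$. If it meets such a hole $Y$, it stays within distance $\sigma r_k/2$ of $Y$. Otherwise it would contain a subpath of diameter greater than $\sigma r_k/2$ along which $0<\operatorname{dist}(\cdot,Y)<\sigma r_k$, and that subpath would lie in $O_{k-1}$. The diameter is therefore at most $3r_k+\sigma r_k\le4r_k$, which proves the claim. In particular, every planar path of diameter greater than $4r_n$ meets $S$.

*Normalization.* Make a linear change of variables after which $\mathbf M(z)$ is the identity and $\mathbf M_i(z)=\operatorname{diag}(\mu_1,\dots,\mu_d)$. This change and its inverse are bounded uniformly in $z$. By (U) and compactness, $\max\mu_j-\min\mu_j\ge2c>0$. Since $d\le3$, we can label the axes so that $|\mu_j-\mu_1|\ge c$ for $2\le j\le d$.

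Write $P=-\sum_j\mu_j\partial_j^2$. For $2\le j\le d$, put

$$\pi_jx=(x_1,x_j),\qquad U_j=\frac{U\circ\pi_j}{\mu_j-\mu_1}.$$

By Lemma 4.1, $\Delta U_j=0$ and $PU_j\ge1$ on $\pi_j^{-1}(G^\sigma)$.

*Superposition.* Let $S_j=\pi_j^{-1}(S)\cap\overline{B(0,C'r_n)}$, with a large constant $C'$. Choose smooth cutoffs $\zeta_{jk}$ equal to one where $\operatorname{dist}(x,S_j)\le\sigma r_k/4$ and to zero where $\operatorname{dist}(x,S_j)\ge\sigma r_k/2$, with $|D^l\zeta_{jk}|\le Cr_k^{-l}$ for $l\le8$. Define

$$\phi_z=\sum_{j=2}^d\sum_{k=1}^n\phi_{jk},\qquad\phi_{jk}(x)=\zeta_{jk}(x)\,r_k^2\,U_j(x/r_k).$$

Since $|D^l\phi_{jk}|\le Cr_k^{2-l}$, summation gives (4.2).

Fix $x$ and $j$. As $\Lambda>2$, at most one index $k$ satisfies $\sigma r_k/4\le\operatorname{dist}(x,S_j)\le\sigma r_k/2$. That index contributes $O(1)$ to $D^2\phi_z(x)$. For every other $k$, either $\phi_{jk}$ vanishes near $x$, or $\zeta_{jk}=1$ near $x$ and $\pi_jx/r_k\in G^\sigma$. In the second case $\Delta\phi_{jk}(x)=0$ and $P\phi_{jk}(x)\ge1$. This proves (4.1), and also that $P\phi_z\ge n-C$ on each $S_j$.

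Finally, consider a path that starts in the image of $B(0,2r_n)$ and leaves $B(0,C'r_n)$, and stop it at its first exit. If $C'$ is large, one of its projections $\pi_j$ has diameter greater than $4r_n$. The path therefore meets $S_j$. Returning to the original variables and taking $C_0$ large completes the proof. □

**Proposition 4.3.** *Assume (U). Let $r=\max\{1,\ell\}$, suppose that $\min\{L,N\}\ge n\Lambda^n$, and put $t_*=3C_0\Lambda^n$. There are an array current $\tilde I$ and a smooth function $H$, both defined on $\mathbb T\times[0,t_*]$, such that*

$$|\tilde I|\le C,\qquad|\mathcal B\tilde I-H|\le C,\qquad-C\le H\le Cn,\qquad|\nabla H|+|\partial_tH|\le C.\tag{4.3}$$

*Moreover, every continuous path $X:[0,t_*]\to\mathbb T$ satisfies*

$$\max_{0\le t\le t_*}H(X(t),t)\ge n-C.\tag{4.4}$$

**Proof.** Since $L/r=\min\{L,N\}$, the hypothesis says that $L\ge nr_n$. Let $\mathcal Z=r_n\mathbb Z^d\cap\overline\Omega$, and define

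$$u(x,t)=\sum_{g\in\mathcal G}\sum_{z\in\mathcal Z}\big[\phi_z(gx-z)+\phi_z(gx-z-rte_1)\big].$$

This function is $\mathcal G$-invariant. A term vanishes unless $|gx-z|\le4C_0r_n$, so only a bounded number of terms are nonzero near any point. Put

$$H=A_iu,\qquad I=(A+A_s)u+\gamma^{-1}A_sAu.$$

By (2.2), $\mathcal BI=H$.

*Bounds.* The operators $A_j$ commute with $\mathcal G$, so it suffices to consider one term $\phi$ with $g$ equal to the identity. On its support, $|\mathbf M_j-\mathbf M_j(z)|\le Cr_n/L\le C/n$. By (4.2),

$$|A_j\phi+\mathbf M_j(z):D^2\phi|\le C.$$

For $1\le k\le6$, (4.2) and $L\ge nr_n$ also give

$$|D^kA_j\phi|\le C\sum_{l=1}^{k+2}L^{l-k-2}|D^l\phi|\le Cr^{-k}.$$

Finally, $|\partial_tA_i\phi|\le Cr(|D^3\phi|+L^{-1}|D^2\phi|)\le C$. Together with (4.1) and $r\ge1$, these estimates prove the bounds on $H$ and its derivatives in (4.3). They also give $r^k|D^kI|\le C$ for $0\le k\le4$.

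*Passage to the array.* Define $\tilde I$ by (1.2), taking for $I_Q(t)$ the mean of $I(\cdot,t)$ over $Q$. Then $\tilde I$ is an array current and $|\tilde I|\le C$. The difference $\tilde I-I$ has mean zero on every cell. Since $\ell\le r$, it satisfies $\ell^k|D^k(\tilde I-I)|\le C$ for $k\le4$. Lemma 2.2(ii) gives $|\mathcal B\tilde I-H|\le C$.

*Paths.* Lift $X$ to $\mathbb R^d$. By invariance we may assume that $X(0)\in\overline\Omega$. Choose $z\in\mathcal Z$ with $|X(0)-z|<2r_n$. The two paths $X(t)-z$ and $X(t)-z-rte_1$ start in $B(0,2r_n)$, and their endpoints are $3C_0r_n$ apart. So one of them leaves $B(0,C_0r_n)$.

By Lemma 4.2, at some time the corresponding term contributes at least $n-C$ to $H(X(t),t)$. Each of the boundedly many other nonzero terms contributes at least $-C$. This proves (4.4). □

## 5. Convergence to the rest state

**Proof of Theorem 3.1.** In this proof constants may depend on $R$.

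The map $\bar v\mapsto\bar h=-f(\bar v)-\kappa a\bar v/b$ is a decreasing bijection from $(-\infty,0]$ onto $[0,\infty)$, with Lipschitz inverse. Let $h_\flat$ be its value at $\bar v=-1$.

*Choice of the current.* Take $n=\lfloor\log m/(2\log\Lambda)\rfloor$. Then $\Lambda^n\le\sqrt m$ and $n\Lambda^n\le m$, so Proposition 4.3 applies. Extend $\tilde I$ and $H$ to be constant in time for $t\ge t_*$. Put

$$\lambda(t)=\frac{h_\flat+2}{n}\min\Big\{1,\Big(1-\frac{t-t_*}n\Big)_+\Big\},\qquad I_s=\lambda\tilde I,\qquad h_0=\lambda\max\{H,0\}.$$

Thus $|I_s|\le C/\log m$, and $I_s$ and $h_0$ vanish for $t\ge t_*+n$. By (4.3), the drive $h=\mathcal BI_s$ satisfies

$$|h-h_0|\le\frac Cn,\qquad0\le h_0\le C,\qquad|\nabla h_0|+|\partial_th_0|\le\frac Cn.\tag{5.1}$$

For large $n$, (4.4) shows that every continuous path $X$ satisfies

$$\max_{0\le t\le t_*}h_0(X(t),t)\ge h_\flat+1.\tag{5.2}$$

*A priori bound.* For each $(z,t)$, let $\bar y[z,t]$ be the stable state with $\bar v\le0$ and constant drive $\bar h=h_0(z,t)$. By (5.1), it is bounded and is $C/n$-Lipschitz in $(z,t)$. Lemma 2.4(ii) with $\bar v=-1$ gives $\|y(t)\|_*\le C$ for all $t$. Hence

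$$\|y(t)-\bar y[z,t']\|_*\le R_1\qquad\text{for all }z,t,t',$$

with $R_1$ independent of $n$. Take $\varepsilon=\varepsilon_0/(2C_*)$, and let $\tau,\rho,\eta$ be given by Lemma 2.5. These numbers are independent of $n$ as well.

*One time step.* Put $t_k=k\tau$. Call the pair $(z,k)$ *active* if

$$\|y(t_k)-\bar y[z,t_k]\|_z>\varepsilon.$$

We claim that, for large $n$, every active pair $(z,k)$ with $k\ge1$ has two properties:

1. $h_0(z,t_k)<h_\flat$;
2. there is an active pair $(z',k-1)$ with $|z'-z|\le\rho$.

We apply Lemma 2.5 on $[t_{k-1},t_k]$ with $\bar y=\bar y[z,t_k]$. On this interval, (5.1) gives

$$\|h(t)-\bar h\|_z^2\le C\int\psi_z^2\min\Big\{1,\frac{|x-z|+\tau}n\Big\}^2dx\le\frac Cn.$$

So (2.11) holds for large $n$. If property 1 fails, case (a) of the lemma applies. If property 2 fails, then for all $z'\in B(z,\rho)$,

$$\|y(t_{k-1})-\bar y[z,t_k]\|_{z'}\le\varepsilon+C(\rho+\tau)/n\le2\varepsilon,$$

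and case (b) applies. In either case $(z,k)$ is not active. This proves the claim.

*No activity survives.* Let $k_*$ be the least integer with $t_{k_*}\ge t_*+n$, and suppose that some pair $(z_{k_*},k_*)$ is active. Property 2 yields active pairs $(z_k,k)$ for $0\le k\le k_*$, with $|z_k-z_{k-1}|\le\rho$. Join them by shortest segments to obtain a continuous path with $X(t_k)=z_k$. For $t\in[t_{k-1},t_k]$ and large $n$, property 1 and (5.1) give

$$h_0(X(t),t)<h_\flat+C(\rho+\tau)/n<h_\flat+1.$$

This contradicts (5.2), so no pair $(z,k_*)$ is active.

Since $\bar y[z,t_{k_*}]=0$ for all $z$, we conclude that $\|y(t_{k_*})\|_*\le\varepsilon\le\varepsilon_0$. The drive vanishes from then on, so Lemma 2.4(iii) gives

$$\|y(t)\|_*\le\varepsilon_0e^{-\nu(t-t_{k_*})}\qquad\text{for }t\ge t_{k_*}.$$

Finally, $t_{k_*}\le3C_0\sqrt m+n+\tau\le T/2$ for large $m$. Together with the a priori bound, this proves the theorem. □

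## 6. Lower bounds for the current

**Proof of Theorem 3.2.** Set $I_s=0$ for $t>T$, and write $\delta=\|I_s\|_\infty$ and $h=\mathcal BI_s$. Define

$$E(z)=\max_{k\in\mathbb Z\cap[0,T]}\Big(\int_k^{k+1}\|h(t)\|_z^2\,dt\Big)^{1/2}.$$

*The drive is small on a large ball.* We show that in all cases there is a point $z_0$ with

$$E(z)\le Cc_1\big(1+|z-z_0|/T\big)^{1/4}\qquad\text{for all }z\in\mathbb T.\tag{6.1}$$

This follows from four estimates.

First, Hölder's inequality and Lemma 2.2(i) with $p=4\log L$ give $E\le C\delta\log L$ everywhere.

Second, for an array current, Lemma 2.2(ii) gives $E\le C\delta\log N$ everywhere.

Third, in case (c) we have $\mathbf M_i=\mu\mathbf M$ for a constant $\mu$. Put $q_j(\xi)=\mathbf M_j\xi\cdot\xi$. By (2.2), $\mathcal B$ acts on nonzero frequencies by the multiplier

$$\frac{\mu}{1+\gamma^{-1}q(\xi)},\qquad q=\frac{(q_i+q_e)q_s}{q_i+q_e+q_s}.$$

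Away from the origin, $q$ is positive, smooth and homogeneous of degree two. Since $d\le3$, the multiplier belongs to $H^2(\mathbb R^d)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, it is the Fourier transform of an integrable function. Thus $|h|\le C\delta$, and $E\le C\delta$ everywhere.

Fourth, take $p=16\log T\ge16$. Jensen's inequality and Lemma 2.2(i) give

$$|\mathbb T|^{-1}\int_{\mathbb T}E^p\le2T(Cp\delta)^p.$$

Averaging over $z_0$, we find a point for which

$$\int_{\mathbb T}\big(1+|z-z_0|/T\big)^{-d-1}E(z)^p\,dz\le CT^{d+1}(Cp\delta)^p.$$

We have $E(z)\le CE(z')$ whenever $|z-z'|\le1$. Restricting the integral to a unit ball and taking $p$-th roots therefore gives

$$E(z)\le C\delta\log T\,\big(1+|z-z_0|/T\big)^{1/4}.$$

One of these four estimates yields (6.1) in each of the cases (a), (b), (c). Under the hypotheses of the last assertion of the theorem, one of the first three applies, and then every point can serve as $z_0$.

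*Persistence.* By the choice of $\nu$, the constant $y^\sharp$ is a stable state with zero drive. Lemma 2.4(ii) with $\bar v=-1$ gives a constant $C_1$ such that

$$\|y(t)-y^\sharp\|_{z'}\le C_1(1+E(z'))\qquad\text{for all }t,z'.\tag{6.2}$$

Choose $\varepsilon\le\varepsilon_0/(2C_*)$ so small that $\|y-y^\sharp\|_z\le3C_*\varepsilon$ implies $\|v\|_{B(z,1)}\ge\frac12\|v^\sharp\|_{B(z,1)}$. Let $\tau,\rho,\eta$ be given by Lemma 2.5 with $R_1=2C_1$.

By (6.1), we can now fix $c_1$ so small that, whenever $|z-z_0|\le2\rho T$,

$$E(z')\le\min\big\{1,\eta(\tau+2)^{-1/2}\big\}\,(1+|z'-z|)^{1/4}\qquad\text{for all }z'.$$

With (6.2), this shows that (2.11) holds at every such $z$, on every time interval of length $\tau$, with $\bar y=y^\sharp$.

Let $k_*=\lceil T/\tau\rceil\le2T$. Starting from $y(0)=y^\sharp$, induction with Lemma 2.5(b) gives

$$\|y(k\tau)-y^\sharp\|_z\le\varepsilon\qquad\text{for }0\le k\le k_*\text{ and }|z-z_0|\le\rho(k_*-k).$$

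The last assertion of that lemma then gives $\|y(t)-y^\sharp\|_{z_0}\le3C_*\varepsilon$ for $0\le t\le T$. Hence $\|v(t)\|_{B(z_0,1)}$ is bounded below on $[0,T]$, and all the assertions follow. □

## 7. Conclusion

For FitzHugh–Nagumo tissue in a box, under the hypotheses of Section 1.2 and condition (U), the peak bath current density needed for defibrillation tends to zero as the tissue size, the number of electrodes and the duration all grow. For bistable kinetics its exact order is given by (3.1).

The results also give a precise answer to the question in [1] about the importance of the bath. Consider a homogeneous bistable tissue with equal anisotropy ratios. If the constant bath tensor is proportional to the tissue tensors, the threshold stays above a positive constant. For any other constant bath tensor compatible with the boundary conditions, it tends to zero.

Reaching a density $\delta$ by our construction requires $L$, $N$ and $T$ of order $e^{C/\delta}$, and for bistable kinetics exponential growth in $1/\delta$ is unavoidable. The theorem therefore describes the structure of the model and is not a clinical protocol.

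Three questions remain open. The kinetic parameters displayed in [1] are monostable, so Theorem 3.1 applies to them but Theorem 3.2 does not; a lower bound there would need a stability theory for reentry that is uniform in $L$. General boundaries, where reflection is unavailable, are not covered. Finally, an extension to physiological ionic models would need a substitute for the contraction under hyperpolarization in Lemma 2.4(ii).

## References

[1] B. Ainseba, M. Bendahmane, R. Ruiz-Baier, Analysis of an optimal control problem for the tridomain model in cardiac electrophysiology, J. Math. Anal. Appl. 388 (2012) 231–247.

[2] L. Almeida, A. Léculier, N. Vauchelet, Analysis of the "Rolling carpet" strategy to eradicate an invasive species, arXiv:2106.11252.

[3] O.V. Aslanidi, A.P. Benson, M.R. Boyett, H. Zhang, Mechanisms of defibrillation by standing waves in the bidomain ventricular tissue with voltage applied in an external bath, Phys. D 238 (2009) 984–991.

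[4] M. Bendahmane, F.W. Chaves-Silva, Controllability of a degenerating reaction–diffusion system in electrocardiology, SIAM J. Control Optim. 53 (2015) 3483–3502.

[5] M. Bendahmane, K.H. Karlsen, Analysis of a class of degenerate reaction–diffusion systems and the bidomain model of cardiac tissue, Netw. Heterog. Media 1 (2006) 185–218.

[6] T. Berger, T. Breiten, M. Puche, T. Reis, Funnel control for the monodomain equations with the FitzHugh–Nagumo model, arXiv:1912.01847.

[7] Y. Bourgault, Y. Coudière, C. Pierre, Existence and uniqueness of the solution for the bidomain model used in cardiac electrophysiology, Nonlinear Anal. Real World Appl. 10 (2009) 458–482.

[8] T. Breiten, K. Kunisch, Riccati-based feedback control of the monodomain equations with the FitzHugh–Nagumo model, SIAM J. Control Optim. 52 (2014) 4057–4081.

[9] K. de Leeuw, H. Mirkil, A priori estimates for differential operators in $L_\infty$ norm, Illinois J. Math. 8 (1964) 112–124.

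[10] T.M. Elgindi, Remarks on functions with bounded Laplacian, arXiv:1605.05266.

[11] R.A. Gray, O.A. Mornev, J. Jalife, O.V. Aslanidi, A.M. Pertsov, Standing excitation waves in the heart induced by strong alternating electric fields, Phys. Rev. Lett. 87 (2001) 168104.

[12] K. Kunisch, M. Wagner, Optimal control of the bidomain system (III): Existence of minimizers and first-order optimality conditions, ESAIM Math. Model. Numer. Anal. 47 (2013) 1077–1106.

[13] A. Mielke, G. Schneider, Attractors for modulation equations on unbounded domains: existence and comparison, Nonlinearity 8 (1995) 743–768.

[14] C. Nagaiah, K. Kunisch, G. Plank, Optimal control approach to termination of re-entry waves in cardiac electrophysiology, J. Math. Biol. 67 (2013) 359–388.

[15] V. Nersesyan, Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension, arXiv:1901.04890.

[16] N.G. Sepulveda, B.J. Roth, J.P. Wikswo, Current injection into a two-dimensional anisotropic bidomain, Biophys. J. 55 (1989) 987–999.

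[17] S. Sridhar, S. Sinha, Controlling spatiotemporal chaos in excitable media using an array of control points, arXiv:0711.1489.

[18] E.M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, Princeton, 1993.
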